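\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newenvironment{pf}{\par\noindent{\bf Proof}: }{\hfill$\Box$\par\medskip}
\newcommand{\cL}{\mathcal{L}}
\title{Equilibrium selection in a spatial game,\\ uniformly in the number of players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent {\bf Abstract}: Mi\k{e}kisz constructed a three-strategy game on a circle, with a payoff parameter $\alpha\le 1/2$, in which the equilibrium selected by log-linear dynamics depends on the number of players $n$. His theorems keep $n$ and $\alpha$ fixed as the noise $1/\beta$ vanishes. For this game we prove a low-noise formula for the stationary frequencies of all strategies, uniform over all $n\ge3$ and $\alpha\le1/2$. At $\alpha=1/2$ the population changes its equilibrium when $n$ is of order $e^{\beta}$, along an explicit curve given by Airy functions. In much larger populations the globally risk-dominant strategy prevails, which proves Mi\k{e}kisz's conjecture that it is ensemble stable.

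\section{Introduction}

A population of agents who adjust to their neighbors can often settle on any of several conventions. To single one out, one lets the agents make rare mistakes and asks where the resulting Markov chain spends its time. Configurations which keep a positive probability as the noise disappears are called {\bf stochastically stable} \cite{foya}. Under the log-linear rule \cite{blume}, the noise level $1/\beta$ acts as a temperature.

With local interactions this procedure tends to favor risk-dominant strategies \cite{blume,ellis1,ellis2}. When mistakes depend on the state, a minimal population size may be needed \cite{lsv}. Mi\k{e}kisz \cite{mie} gave a game on a circle of $n$ players, with strategies $A,B,C$ and a parameter $\alpha$, in which this size can be computed. For $\alpha<1/2$, log-linear dynamics selects $B$ below
\[
n^{*}=2+\frac{1}{1/2-\alpha},
\]
and the globally risk-dominant strategy $C$ above it. For $\alpha=1/2$ it selects $B$ for every $n$. On the basis of simulations he conjectured that $C$ is nevertheless {\bf ensemble stable} at $\alpha=1/2$: at a small fixed noise, most members of a large population play it. The conjecture is repeated in the survey \cite{survey}.

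The tree method of \cite{mie}, like its general log-linear version \cite{afn}, applies to a fixed finite state space. Differences between stochastic and ensemble stability have been established for potential games \cite{statmech,longrun}. Joint limits in noise and population size are known for well-mixed games with two strategies \cite{sand}. In both settings the stationary distribution is explicit. Mi\k{e}kisz's game has no potential, and no such expression is available.

Here we find the low-noise behavior of this game uniformly over all $n\ge3$ and $\alpha\le1/2$. Up to an error which vanishes as $\beta\to\infty$, the frequencies of $A,B,C$ are $0$, $1/(1+R)$, $R/(1+R)$, where $R$ is given by a linear recursion. The formula contains both log-linear theorems of \cite{mie}, and it gives the weights $1/3$ and $2/3$ at $n=n^{*}$. It also shows what happens when $n^*$ diverges. For $\alpha=1/2$ and $n\sim xe^{\beta}$, the probability that everybody plays $B$ tends to
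\[
\frac{1}{1+\frac23\Phi(x)},\qquad\mbox{where }\ \Phi''(y)=\tfrac23\,y\,\Phi(y),\quad \Phi(0)=0,\quad \Phi'(0)=1.
\]
Finally, for $\alpha=1/2$ and $n\to\infty$ at small fixed noise, the frequency of strategies other than $C$ is exactly of order $e^{-\beta}$. This proves the conjecture with the sharp rate.

Several of our tools are classical. We use the voter model and its graphical construction \cite{lig}, and Glauber's equation for pair correlations \cite{gla}. Hitting probabilities are a standard tool in metastability, including in growing volumes \cite{bhs}. Airy functions are known to describe diffusions penalized by their area \cite{fs}. Voter models perturbed by rare nucleation are studied in \cite{nrs}. In our case two of the three kinds of interface move ballistically, and the dynamics is close to the voter model only on average in the stationary state.

Section 2 recalls spatial games. Section 3 describes the dynamics and the two notions of stability. Section 4 contains the theorems and their proofs, and Section 5 is a discussion.

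\section{Nash configurations}

There are $n\ge3$ players, located at the sites of the circle $\mathbb{Z}/n\mathbb{Z}$. A configuration $X$ assigns to player $i$ a strategy $X_i\in\{A,B,C\}$. Given a payoff matrix $U$, a player who uses $s$ while his two neighbors use $a$ and $b$ receives
\[
\nu(s|ab)=U(s,a)+U(s,b).
\]

\begin{defi}
$X$ is a {\bf Nash configuration} if $X_i$ maximizes $\nu(\cdot|X_{i-1}X_{i+1})$ for every $i$.
\end{defi}

We write $X^{s}$ for the homogeneous configuration in which everybody plays $s$. A strategy is {\bf globally risk dominant} if it is a best response to every mixed strategy giving it probability at least $1/2$. On the circle, this means that it is a best response as soon as one neighbor uses it.

A {\bf block} is a maximal arc of players with the same strategy. An {\bf interface} is the bond between two adjacent blocks.

\section{Stochastic and ensemble stability}

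Under the {\bf log-linear rule}, a revising player with neighbors $a,b$ chooses $s$ with probability
\[
p(s|ab)=\frac{e^{\beta\nu(s|ab)}}{\sum_{s'}e^{\beta\nu(s'|ab)}}.
\]
We let every player revise at rate one in continuous time, and denote the generator by $\cL$. The unique stationary distribution $\mu$ is the same as when one random player revises in each period. It is rotation invariant, so $\rho_s=\mu(X_0=s)$ is the mean fraction of $s$-players.

\begin{defi}
$X^s$ is {\bf stochastically stable} \cite{foya} for a given $n$ if $\lim_{\beta\to\infty}\mu(X^s)>0$. It is {\bf low-noise ensemble stable} \cite{statmech,longrun} if $\lim_{\beta\to\infty}\liminf_{n\to\infty}\rho_s=1$.
\end{defi}

We will use two elementary facts. First, let $g(Z)$ be the probability of reaching $Y$ before $X$ when starting from $Z$. Since $\cL g$ vanishes outside $\{X,Y\}$ and has mean zero,
\begin{equation}\label{balance}
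\mu(X)\,\cL g(X)=-\mu(Y)\,\cL g(Y).
\end{equation}

Second, call a change of strategy an {\bf innovation} if neither neighbor uses the new strategy. Deleting these transitions gives the {\bf reduced process}, in which the number of blocks never increases. Let $\Gamma$ be the total rate of innovations in the current configuration. The probability of a set of innovation-free trajectories is obtained by integrating $\exp(-\int\Gamma\,dt)$ over this set under the reduced process. In particular, the two processes can be coupled up to a stopping time, with failure probability at most the reduced expectation of $\int\Gamma\,dt$.

\section{Example}

The game of \cite{mie} has the payoff matrix
\[
U=\begin{array}{c|ccc}
 & A & B & C\\ \hline
A & 1+\alpha & 0 & 1.5\\
B & 0 & 2 & 0\\
C & 0 & 0 & 3
\end{array}
\qquad\qquad \alpha\le 1/2 .
\]
The strategy $C$ is globally risk dominant. Put
\[
z=e^{-\beta},\qquad r=e^{\beta(1/2-\alpha)}\ge1 .
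\]
The probabilities $p(\cdot|ab)$ are proportional to the columns of the following table:
\[
\begin{array}{c|cccccc}
 & AA & BB & CC & AB & AC & BC\\ \hline
A & 1 & z^4 & z^3 & z^{1/2}/r & 1/r & z^{3/2}\\
B & z^3r^2 & 1 & z^6 & 1 & z^3 & z\\
C & z^3r^2 & z^4 & 1 & z^2 & 1 & 1
\end{array}
\]
Thus $B$ invades $A$, and $C$ invades $B$, at a speed close to one. An interface between $A$ and $C$ performs a random walk, which is symmetric when $\alpha=1/2$. We set
\[
\eta=p(B|AA)=p(C|AA),\qquad\mbox{so that}\qquad z^3/3\le\eta\le\min(z^3r^2,1).
\]

Throughout, $\beta$ exceeds an absolute constant. In Section 4.1, the constants $c>0$ and those in $O(\cdot)$ do not depend on $n$, $\alpha$ or $\beta$.

\subsection{Large populations}

In this subsection, except in Lemma \ref{invade}, we also allow $n=\infty$. The players then occupy $\mathbb{Z}$, and $\mu$ is any translation-invariant stationary measure.

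Let $\pi_{ab}$ be the probability that the two neighbors of a player use $a$ and $b$, in either order. Let $u_k^s$ be the probability that exactly one of $X_0,X_k$ equals $s$. The voter rule is $p_0(s|ab)=\frac12(1_{a=s}+1_{b=s})$.

\begin{lem}\label{voter}
With $q=r/(1+r)$, we have for every strategy $s$
\begin{gather}
\pi_{AB}+\pi_{BC}+\eta\,\pi_{AA}+(q-\tfrac12)\pi_{AC}=O(z^3),\label{fronts}\\
u_1^s\le u_k^s/k+O(kz^3)\qquad(1\le k\le n).\label{pair}
\end{gather}
Moreover, $u_1^s=O(z^{3/2})$ and $u_1^B=O(z^3)$, and the indicator of $\{X_0=B\}$ changes at mean rate $O(z^3)$. For finite $n$,
\begin{equation}\label{homog}
\mu(X^A)+\mu(X^B)+\mu(X^C)=1-O(n^2z^3).
\end{equation}
\end{lem}

\begin{pf}
Stationarity and translation invariance give
\[
\sum_{ab}\pi_{ab}\,\big(p(s|ab)-p_0(s|ab)\big)=\rho_s-\rho_s=0 .
\]
For $s=C$, the coefficients of $\pi_{CC},\pi_{AC},\pi_{BC},\pi_{AA}$ are at least $-2z^3$, $q-\frac12-z^3$, $\frac14$ and $\eta$, respectively. The other two are positive. Hence
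\[
\tfrac14\pi_{BC}+(q-\tfrac12)\pi_{AC}+\eta\,\pi_{AA}\le2z^3 .
\]
For $s=B$ we get in the same way $\frac14\pi_{AB}\le\frac12\pi_{BC}+2z^4$. This proves (\ref{fronts}). Together with the table, it yields
\begin{equation}\label{close}
\sum_{ab}\pi_{ab}\,|p(s|ab)-p_0(s|ab)|=O(z^3).
\end{equation}

Now use stationarity for the function $|1_{X_0=s}-1_{X_k=s}|$, where $1\le k<n$. By (\ref{close}), replacing $p$ with $p_0$ at the sites $0$ and $k$ costs $O(z^3)$. Therefore
\[
u_{k+1}^s-2u_k^s+u_{k-1}^s=O(z^3),\qquad u_0^s=0 .
\]
Summing twice gives (\ref{pair}).

For finite $n$, take $k=n$. Since $u_n^s=0$, we get $u_1^s=O(nz^3)$, and (\ref{homog}) follows by a union bound over the bonds. The estimate $u_1^s=O(z^{3/2})$ follows from this if $n\le z^{-3/2}$, and from $k=\lfloor z^{-3/2}\rfloor$ otherwise. Since $u_2^B=\pi_{AB}+\pi_{BC}$, the choice $k=2$ gives $u_1^B=O(z^3)$. By (\ref{close}), the indicator of $\{X_0=B\}$ changes at mean rate $u_1^B+O(z^3)$.
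\end{pf}

In the next two lemmas, the invader and the resident $(I,J)$ are either $(B,A)$ or $(C,B)$.

\begin{lem}\label{invade}
Start with one $I$-player and $n-1$ $J$-players. The first homogeneous configuration visited is $X^I$ with probability $2/3+O(\gamma)$, and $X^J$ with probability $1/3+O(\gamma)$. Here $\gamma=z^{1/2}+n^2\eta$ if $I=B$, and $\gamma=z^{1/2}+nz^{3/2}$ if $I=C$.
\end{lem}

\begin{pf}
We may assume that $\gamma$ is small. In the reduced process, the length of the $I$-block is a birth-and-death chain. It increases at rate $2-O(z^{1/2})$ and decreases at rate $O(z^{1/2})$, except that the steps $1\to0$ and $n-1\to n$ have rate $1-O(\gamma)$. It is therefore absorbed in mean time $O(n)$, and at $n$ with probability $2/3+O(\gamma)$. Meanwhile $\Gamma=O(n\eta+z^2)$ if $I=B$, and $\Gamma=O(nz^3+z^{3/2})$ if $I=C$. So the coupling fails with probability $O(\gamma)$.
\end{pf}

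A long run of $J$-players produces invasion fronts, while Lemma \ref{voter} says that such fronts are rare. This bounds the probability of long runs.

\begin{lem}\label{runs}
Let $\zeta=p(I|JJ)$, and let $L$ be an integer with $100\le L\le n/8$ and $\zeta L^2\le1$. Then
\[
\mu(X_i=J\mbox{ for all }|i|\le L)=O\big(z^3/(\zeta L)\big).
\]
\end{lem}

\begin{pf}
Run the stationary process for a time $T=L/100$. Let $E$ be the event that $[-L,L]$ contains only $J$-players at time $0$, and some $I$-player at time $T$. On $E$, either $1_{X_0=B}$ changes during $[0,T]$, or $1_{X_i=B}$ is not constant on $[-L,L]$ at time $T$. By Lemma \ref{voter}, $P(E)=O(Lz^3)$. It therefore suffices to show that $E$ has probability at least $c\zeta L^2$ from every initial configuration equal to $J$ on $[-L,L]$.

Let $W$ be an interval, initially $[-L,L]$, which loses an end player whenever he revises. Together with the strategies on it, $W$ forms a finite Markov chain which does not depend on the outside.

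Fix $t_0\in[0,T]$ and $|i|\le L/5$, and put $\tau=\min(T-t_0,z^{-3/2})$. Run the reduced version of this chain, inserting an $I$ at site $i$ at time $t_0$. Call a trajectory on $[0,t_0+\tau]$ good if
\begin{itemize}
\item[(a)] $W$ loses at most $L/5$ players at each end, and each end of the $I$-block advances at most $20\tau$ times;
\item[(b)] the $I$-block survives, and its final length is at least $\tau$ in the case $\tau=z^{-3/2}$.
\end{itemize}
By Markov's inequality, each of the four conditions in (a) fails with probability at most $1/20$. As long as they hold, the block lies in $[-2L/5,2L/5]$, away from the ends of $W$. Its length is then the birth-and-death chain of Lemma \ref{invade} without the upper boundary. As $z\to0$, this chain survives with probability tending to $2/3$, and then grows at a speed tending to $2$. So a trajectory is good with probability at least $1/3$.

Along a good trajectory, the rate of innovations in $W$ is $O(\zeta L)$ before $t_0$, and $O(\zeta L+\tau z^3+z^{3/2})$ afterwards. Its integral is $O(1)$. Sum over the place $i$ and integrate over the time $t_0$ of the first innovation, which has rate $\zeta$. We find that the true chain follows a good trajectory with probability at least $c\zeta L^2$.

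If $t_0+\tau=T$, then $E$ has occurred. This is always the case for $I=B$, because $\eta L^2\le1$ implies $T<z^{-3/2}$. Otherwise, at time $t_0+\tau$ we have a $C$-block of length at least $z^{-3/2}$, and the remaining time is at most $T\le z^{-2}$. The table gives $p(C|ab)\ge p_0(C|ab)-2z^3$ for all $a,b$. Hence, for any initial configuration, $y_j(t)=P(X_j(t)\ne C)$ satisfies
\[
y_j'\le\tfrac12(y_{j-1}+y_{j+1})-y_j+2z^3 .
\]
Thus $y_j(t)$ is at most $2z^3t$ plus the probability that a rate-one simple random walk from $j$ is, at time $t$, on a site which initially did not play $C$. Apply this from time $t_0+\tau$. By Chebyshev's inequality, the middle player of the block plays $C$ at time $T$ with probability $1-O(z)$.
\end{pf}

\begin{theo}\label{large}
For all $\alpha\le1/2$ and $3\le n\le\infty$,
\[
\rho_A=O(e^{-\beta}),\qquad \rho_B=O(e^{-\beta}+e^{\beta}/n).
\]
There are absolute constants $c,K>0$ such that $\rho_A\ge ce^{-\beta}$ if $\alpha=1/2$, $n\ge Ke^{\beta}$ and $\beta\ge K$.
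\end{theo}

\begin{pf}
A union bound gives
\begin{equation}\label{union}
\rho_J\le\mu(X_i=J\mbox{ for all }|i|\le L)+2Lu_1^J .
\end{equation}

{\em The bound on $\rho_B$.} It is trivial for $n\le1/z$. Otherwise take $L=\lfloor\min(z^{-2},n/8)\rfloor$. Lemmas \ref{voter} and \ref{runs} give $\rho_B=O(1/(zL)+Lz^3)$, as required.

{\em The upper bound on $\rho_A$.} If $\eta\ge z^2$, then $r\ge z^{-1/2}$. By (\ref{fronts}), we then have $\rho_A=\pi_{AA}+\frac12(\pi_{AB}+\pi_{AC})=O(z)$. So assume $\eta<z^2$. Fix a constant $c_0\le1$ so small that, for $n\le c_0/z$, Lemma \ref{invade} gives the invader $B$ a success probability of at least $1/2$.

If $n\le c_0/z$, apply (\ref{balance}) with $X=X^A$ and $Y=X^B$. The total rate of leaving $X^B$ is at most $2nz^4$, so
\[
\mu(X^A)\,n\eta/2\le2nz^4 .
\]
Thus $\mu(X^A)=O(z)$, and $\rho_A=O(z)$ by (\ref{homog}).

If $n>c_0/z$, take $L=\lfloor c_0/(8z)\rfloor$, and $k=8L$ in (\ref{pair}). Since $u_k^A\le2\rho_A$, inequality (\ref{union}) and Lemma \ref{runs} give $\rho_A\le O(z)+\rho_A/2$.

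{\em The lower bound.} Let $\alpha=1/2$, $m=\lfloor1/z\rfloor$ and $T=m^2/100$. For large $K$, all players in $[-4m,4m]$ use $C$ with probability at least $\rho_C-8mu_1^C\ge1/2$. We show that from any such configuration, the expected number of $A$-players in $[-4m,4m]$ at time $T$ is at least $c$. Stationarity then gives $(8m+1)\rho_A\ge c/2$.

If neither $a$ nor $b$ is $B$, then $p(\cdot|ab)\ge(1-2z^3)p_0(\cdot|ab)$. Also $p(C|BC)\ge1/2$. We may therefore construct the dynamics as follows. Each revision carries an arrow to a uniformly chosen neighbor and, independently, is marked with probability $2z^3$. An unmarked revision copies the indicated neighbor if that neighbor plays $C$, or if neither neighbor plays $B$. All other outcomes are drawn from the appropriate residual distributions, using independent uniform variables. A marked revision between two $C$-players yields $A$ with probability at least $1/3$.

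Since $mTz^3$ is of order one, the following has probability at least $c$: there is exactly one marked revision in $[-4m,4m]\times[0,T]$, it lies in $[-m/2,m/2]$, and its uniform variable yields $A$ between two $C$-players. Condition on such marks. The unmarked revisions are independent of them.

Place a guard at $3m$. He steps left when the player at his site makes an unmarked revision pointing right. He steps right when the next player to the right makes one pointing left. Place a mirror-image guard at $-3m$. Both perform symmetric random walks of rate at most one. By Doob's inequality, with probability at least $1/2$ both stay within $m/2$ of their starting points up to time $T$.

On this event, the sites of the guards and all sites between them play $C$, apart from the $A$-block created at the mark. This remains true at least until the block extends to distance $m$ from its birthplace. Write the block as $[\xi,\xi')$ relative to that place, so that initially $(\xi,\xi')=(0,1)$. Stop when $\xi=\xi'$ or $\max(|\xi|,|\xi'|)=m$. Until then, $\xi$ and $\xi'$ move as independent symmetric walks of the same rate, at most one. They use revisions at other sites than the guards do.

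The length $\ell=\xi'-\xi$ is a martingale with mean one. A direct computation shows that $\ell(\xi^2+\xi'^2)$ has drift at most $4\ell$, so its mean up to time $T$ is at most $1+4T$. Trajectories stopped at distance $m$ therefore contribute at most $(1+4T)/m^2\le1/2$ to the mean of $\ell$. Those not stopped by time $T$ contribute at least $1/2$, which completes the proof.
\end{pf}

In particular, $X^C$ is low-noise ensemble stable for every $\alpha\le1/2$. The case $\alpha=1/2$ is the conjecture of \cite{mie}.

\subsection{Populations of any size}

From now on $n$ is finite. Let $Y_l$ consist of a block of $l$ $A$-players and a block of $n-l$ $C$-players, so that $Y_0=X^C$ and $Y_n=X^A$. If innovations are neglected, $l$ increases and decreases approximately at the rates
\[
\lambda_l=\frac{2}{1+r}\quad(l\le n-2),\qquad\lambda_{n-1}=1,\qquad
\kappa_1=1,\qquad\kappa_l=\frac{2r}{1+r}\quad(l\ge2).
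\]
For $1\le l\le n-1$, put $(Gv)_l=\lambda_l(v_{l+1}-v_l)-\kappa_l(v_l-v_{l-1})$. Define $f_0,\dots,f_n$ and $R$ by
\begin{equation}\label{R}
f_0=0,\quad f_1=1,\quad (Gf)_l=\tfrac23z^3\,l\,f_l,\qquad\quad R=z\big(\tfrac23f_n+r^{n-2}\big).
\end{equation}
The following is our main result.

\begin{theo}\label{main}
In the log-linear dynamics,
\[
\lim_{\beta\to\infty}\ \sup_{n\ge3,\ \alpha\le1/2}\left(\rho_A+\Big|\rho_B-\frac1{1+R}\Big|+\Big|\rho_C-\frac R{1+R}\Big|\right)=0 .
\]
For $n=o(e^{3\beta/2})$, the same asymptotics hold with $\mu(X^s)$ in place of $\rho_s$.
\end{theo}

\begin{pf}
The second statement follows from the first by (\ref{homog}).

{\em Step 1: the operator $G$.} Put
\[
d_1=1,\qquad d_l=\tfrac12(1+r)r^{l-2}\quad(2\le l\le n-1),\qquad d_n=r^{n-2},\qquad F=\sum_{l=1}^nd_l .
\]
Then $\lambda_ld_{l+1}=\kappa_ld_l=r^{l-1}$, and $F\ge\max(n,nr/6)$. For a sequence $v$ with $v_0=0$, let $D_l(v)=(v_l-v_{l-1})/d_l$. We have
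\begin{equation}\label{incr}
D_1(v)=v_1,\qquad D_{l+1}(v)-D_l(v)=r^{1-l}(Gv)_l .
\end{equation}
Since $v_n/F$ is a weighted average of the numbers $D_l(v)$,
\begin{equation}\label{green}
|D_l(v)-v_n/F|\le\Delta(v):=\sum_{j=1}^{n-1}r^{1-j}|(Gv)_j|\qquad(1\le l\le n).
\end{equation}
By (\ref{incr}) and induction, $D_l(f)\ge1$. Thus $f$ is increasing and $f_n\ge F\ge n$. Put $Q=\sum_{j=0}^{n-1}r^{-j}$. Applying (\ref{green}) to $f/f_n$ gives
\begin{equation}\label{fF}
|1/f_n-1/F|\le nz^3Q .
\end{equation}

{\em Step 2: reduction to a hitting probability.} It is enough to consider sequences of parameters with $\beta\to\infty$ along which
\[
nz\to x,\qquad (r-1)/z\to\theta,
\]
and $zF$ converges, all three limits being in $[0,\infty]$. Constants may now depend on the sequence. If $x=\infty$, then $R\ge\frac23nz\to\infty$ and Theorem \ref{large} applies. So let $x<\infty$. By (\ref{homog}) and Theorem \ref{large},
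\[
\mu(X^B)+\mu(X^C)\to1 .
\]

Let $h$ be the probability of reaching $X^B$ before $X^C$, and put $h_l=h(Y_l)$. Then
\[
\cL h(X^C)=(1+o(1))\,nz^3h_1+O(nz^6).
\]
A single $A$-player among $B$-players disappears at the first jump with probability $1-o(1)$. A single $C$-player is covered by Lemma \ref{invade}. Hence $-\cL h(X^B)=nz^4(\frac23+o(1))$. By (\ref{balance}),
\[
\frac{\mu(X^B)}{\mu(X^C)}=(1+o(1))\frac{3h_1}{2z}+o(1).
\]
It remains to prove that
\begin{equation}\label{goal}
\frac{3h_1}{2z}=\frac{1+o(1)}{R}+o(1).
\end{equation}

{\em Step 3: a first estimate.} For $1\le l\le n-1$, we have $\cL h(Y_l)=0$. Comparing the rates of $\cL$ and $G$ gives
\[
(Gh)_l=O(nz^3+\eta N_l),
\]
where $N_l$ is the number of players in $Y_l$ with two $A$-neighbors. For $l\ge3$ we use $r^{1-l}\eta N_l\le nz^3r^{3-l}$. For $l\le2$ we have $N_l=0$, unless $l=2$ and $n=3$. In that case $N_2=1$, and $\eta/r\le\min(z^3r,1/r)\le z^{3/2}$. Therefore
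\begin{equation}\label{Dh}
\Delta(h)=O(nz^3Q+z^{3/2}).
\end{equation}

Call the sequence {\em critical} if $x>0$ and $\theta<\infty$. In that case $r^n$, the numbers $d_l$ and $zF$ are bounded, and $\Delta(h)=O(z)$. For a noncritical sequence, $zQ\le\min(nz,zr/(r-1))\to0$. The errors in (\ref{fF}) and (\ref{Dh}) are then $o(z)$.

{\em Step 4: the value $h_n$.} Suppose that $zF$ is bounded. Then $nr=O(1/z)$, so $n^2\eta=O(z)$. From $X^A$, the process creates a single $B$ or a single $C$ with equal probabilities. By Lemma \ref{invade},
\[
2h_n=\tfrac23+\tfrac13h_n+h_{n-1}+o(1).
\]
In both cases of Step 3 we have $d_n\Delta(h)\to0$. So (\ref{green}) gives $h_n-h_{n-1}=h_nd_n/F+o(1)$. It follows that
\begin{equation}\label{hn}
h_n=\frac{2/3}{2/3+r^{n-2}/F}+o(1),
\end{equation}
and the main term is at least $2/5$.

{\em Step 5: noncritical sequences.} Here $h_1=h_n/F+o(z)$ by (\ref{green}). If $zF\to\infty$, then $h_1=o(z)$ and $R\to\infty$, so (\ref{goal}) holds. If $zF$ is bounded, then $f_n/F\to1$ by (\ref{fF}), and (\ref{goal}) follows from (\ref{hn}).

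{\em Step 6: critical sequences.} Now $n$ is of order $1/z$, $r=1+O(z)$ and $\eta\sim z^3$. By (\ref{green}) and (\ref{hn}),
\begin{equation}\label{lip}
\max_l|h_l-h_{l-1}|=O(z),\qquad h_n=1+o(1).
\end{equation}
We need the effect of each innovation on $h$. Let $w=n^{3/4}$ and $w\le l\le n-w$. Let $Y'$ arise from $Y_l$ by an innovation at distance at least $w$ from both interfaces. We claim that, uniformly in these choices,
\begin{equation}\label{claim}
h(Y')=\left\{\begin{array}{ll}
h_l+o(1)&\mbox{for an $A$ in the $C$-block or a $C$ in the $A$-block},\\[1mm]
\frac13h_l+o(1)&\mbox{for a $B$ in the $A$-block}.
\end{array}\right.
\end{equation}

The reduced process started at $Y'$ has at most four blocks, so $\Gamma=O(nz^3+z^{3/2})=o(1/n)$. We may therefore use it in place of the true process up to time $2n$.

In the reduced process, each interface jumps at rate at most $2$. Between blocks of length at least two, its drift is, up to $O(z^{1/2})$,
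\[
0\ \mbox{ for }A|C,\qquad 1\mbox{ towards $A$ for }A|B,\qquad 1\mbox{ towards $B$ for }B|C .
\]
A block of length one disappears at rate at least $1/2$, so such blocks are present for a total mean time $O(1)$. When a block disappears, its two interfaces annihilate or merge into a new one. Thus only a bounded number of interfaces ever occur. For each of them, the accumulated error in the drift has mean $O(n^{1/2})$, and the martingale part has variance $O(n)$. By the inequalities of Markov and Doob, with probability $1-o(1)$ every interface stays within $n^{2/3}$ of the uniform motion listed above, from its birth until its disappearance or time $2n$.

In the first case of (\ref{claim}), the length of the new block is a random walk started at $1$, with both rates $1+O(z)$. The simple random walk is recurrent, so the block disappears before time $n$ with probability $1-o(1)$. The configuration is then a rotation of some $Y_{l'}$ with $|l'-l|\le2n^{2/3}$. By (\ref{lip}), $h_{l'}=h_l+o(1)$.

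In the second case, the length of the $B$-block initially follows the chain of Lemma \ref{invade}. With probability $1/3+o(1)$ it reaches $0$ before $w/2$, and again we obtain the value $h_l+o(1)$. With probability $2/3+o(1)$ it reaches $w/2$ first. Let $l_1\le l_2$ be the lengths of the two $A$-blocks in $Y'$, so that $l_1\ge w-1$. Up to errors $O(n^{2/3})=o(w)$, the motion of the interfaces is then as follows.
\begin{itemize}
\item The $B$-block grows at speed $2$ until time $l_1$, when the first $A$-block vanishes.
\item It keeps the length $2l_1$ until time $l_2$, when the second $A$-block vanishes.
\item It then shrinks at speed $2$, and vanishes at time $l_1+l_2\le n$.
\end{itemize}
Meanwhile the $C$-block always has length at least $w-o(w)$. So the process reaches $X^C$ before $X^B$. This proves (\ref{claim}).

Insert (\ref{claim}) into $\cL h(Y_l)=0$. The innovations which it does not cover have total rate $O(wz^3+nz^6)=o(z^2)$. For the $O(w)$ excluded values of $l$, Step 3 gives $(Gh)_l=O(z^2)$. Hence
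\[
(Gh)_l=\tfrac23z^3\,l\,h_l+e_l,\qquad\sum_{l=1}^{n-1}|e_l|=o(z).
\]
The sequence $H_l=h_l-h_1f_l$ solves the same equation with $H_0=H_1=0$. By (\ref{incr}),
\[
|H_{l+1}|\le F\sum_{j\le l}\big(nz^3|H_j|+|e_j|\big)\le O(z)\sum_{j\le l}|H_j|+o(1).
\]
Since $nz$ is bounded, Gronwall's inequality gives $H_n\to0$. By (\ref{lip}), $h_1f_n\to1$. Finally $R\sim\frac23zf_n$, because $r^{n-2}$ is bounded and $f_n\ge n\to\infty$. This proves (\ref{goal}).
\end{pf}

We now evaluate the formula in two regimes.

\begin{theo}\label{cases}
Let $\beta\to\infty$.

(i) Fix $\alpha<1/2$. If $3\le n<n^*$, then $\mu(X^B)\to1$. If $n=n^*$, then $\mu(X^B)\to1/3$ and $\mu(X^C)\to2/3$. Moreover, $\rho_C\to1$ uniformly over all $n>n^*$.

(ii) If $\alpha\le1/2$, $ne^{-\beta}\to x<\infty$ and $\beta e^{\beta}(1/2-\alpha)\to\theta<\infty$, then
\[
\mu(X^B)\to\frac{1}{1+\frac23\Phi_\theta(x)},\qquad
\mu(X^C)\to\frac{\frac23\Phi_\theta(x)}{1+\frac23\Phi_\theta(x)},
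\]
where $\Phi_\theta''(y)=\theta\,\Phi_\theta'(y)+\frac23y\,\Phi_\theta(y)$, $\Phi_\theta(0)=0$ and $\Phi_\theta'(0)=1$.
\end{theo}

\begin{pf}
(i) For fixed $n$ we have $F\sim\frac32r^{n-2}$. If $n\le n^*$, then $zF$ is bounded, and $f_n\sim F$ by (\ref{fF}). Thus
\[
R\sim2zr^{n-2}=2e^{\beta(1/2-\alpha)(n-n^*)} .
\]
For integers $n>n^*$, we have $R\ge zr^{n-2}\to\infty$ uniformly.

(ii) Here $r=1+\theta z+o(z)$ and $f_2-f_1\to1$. For $2\le l\le n-2$, equation (\ref{R}) reads
\[
f_{l+1}-f_l=r(f_l-f_{l-1})+\tfrac13(1+r)z^3\,l\,f_l .
\]
With $y=lz$, this is an Euler scheme of step $z$ for the pair $(\Phi_\theta,\Phi_\theta')$, represented by $(zf_l,f_l-f_{l-1})$. Its local error is $o(z)$, so it converges uniformly on bounded intervals. The last step, $l=n-1$, changes $zf$ by $O(z)$. Also $zr^{n-2}\to0$. Hence $R\to\frac23\Phi_\theta(x)$.
\end{pf}

The statements for fixed $n\ne n^*$ in (i) recover Theorem 2 of \cite{mie}, and the case $x=\theta=0$ of (ii) contains its Theorem 3. For $\alpha=1/2$, with $k=(2/3)^{1/3}$,
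\[
\Phi_0(x)=\frac{\pi}{k}\big({\rm Ai}(0){\rm Bi}(kx)-{\rm Bi}(0){\rm Ai}(kx)\big)=x+\frac{x^4}{18}+\frac{x^7}{1134}+\cdots
\]
The two equilibria have equal limiting weights at $x\approx1.32$.

\section{Discussion}

For Mi\k{e}kisz's game with $\alpha\le1/2$, one formula describes the low-noise stationary frequencies for every number of players. The threshold $n^*$ diverges as $\alpha\to1/2$. At a given low noise, however, a population much larger than $e^\beta$ adopts $C$ whatever the value of $\alpha\le1/2$.

The proofs suggest the following picture at $\alpha=1/2$. A block of $A$-players of length $l$ lives for a time of order $l^2$, and so produces about $l^3e^{-3\beta}$ mutants playing $B$. Once $l$ is of order $e^\beta$, such a mutant is likely to consume the block and then be consumed by $C$. This limits the growth of $A$, although $A$ and $C$ are tied at their common interface. The rare long blocks also explain why the density of $A$ in a large population is of order $e^{-\beta}$, far above the probability $e^{-3\beta}$ of a single mistake.

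We have not identified the constant in front of $e^{-\beta}$ in Theorem \ref{large}. Our results also do not cover $1/2<\alpha<1$, where the three strategies invade one another cyclically and the proof of Lemma \ref{voter} breaks down.

\end{document}
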